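\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Nc}{\mathrm{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\title{Prescribed weights for convex suprema, series and optimality
conditions: sharp dimension thresholds}
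\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the subdifferential of a supremum of convex functions can be
computed from the data functions with weights fixed in advance, independently
of the data and of the reference point. The weights that work are characterized
by a series test involving the dimension of the space. No qualification
condition and no structure on the index set are required. The same test governs
Karush--Kuhn--Tucker conditions and the existence of central paths in convex
semi-infinite programming. In particular, consider the barrier whose multipliers
are the $p$-th powers of the reciprocal slacks. Every bounded, strictly feasible
system in $n$ variables with finite supremum can be weighted so that this
barrier has a central path for all objectives if and only if $n\le 2p+1$. We
also prove that the Hiriart-Urruty--Phelps sum rule extends to all series of
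nonnegative closed convex functions on $\R^n$, with one summable sequence of
tolerances serving every point, if and only if $n\le 3$.
\end{abstract}

\noindent\textbf{Keywords:} supremum of convex functions, approximate
subdifferentials, series of convex functions, semi-infinite programming, central
path

\section{Introduction}

A convex program with infinitely many constraints is described by one function,
the supremum $f:=\sup_{t\in T}f_t$ of its constraints. Its multiplier rules
therefore depend on formulas expressing $\partial f$ through the $f_t$. The
classical formulas of Valadier \cite{Val69} and Br{\o}ndsted \cite{Br72} require
continuity of $f$ or finiteness of $T$. The general formula of \cite{HLZ08}
needs neither, but it involves normal cones to sections of $\dom f$, which are
not part of the data. The book \cite{CHLBook} gives an account of the subject.

The domain can be eliminated at a price. By \cite[Theorem 2]{HS17} and
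\cite[Proposition 3.1]{PA19}, each subgradient of $f$ at $x$ is a limit of
elements of finite sums $\sum_t\partial_{\delta_t}(\lambda_tf_t)(x)$. The errors
$\delta_t$ and the complementarity residuals $\lambda_t(f(x)-f_t(x))$ are
controlled only through their total, and nothing is said about the share of each
function. The papers \cite{CHL21,CH26,CCH26} look for explicit descriptions in
which each function carries its own weight. In particular, Caro and Hantoute
\cite{CH26} bound the multiplier of a non-active function by a weight of order
$\eps/(f(x)-f_t(x))$. Their sets are combined by a closed convex hull, so that
any one function may still receive the whole error.

This leads to the question studied here: \emph{can the share of each function be
prescribed in advance, once for all points?} Independence of the point matters
because, in optimization, the point is the unknown. For finitely many functions
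there are two familiar positive answers. The sum rule of Hiriart-Urruty and
Phelps \cite{HP93} gives every summand the tolerance $\eps$, and the logarithmic
barrier gives every constraint the residual $\eps$. For infinitely many
functions the shares have to be summable, and it is not clear that enough
multipliers survive. We answer the question completely.

To state the answer, fix a positive sequence $c=(c_k)$ and conjugate exponents
$p,q\in[1,\infty]$, and let
\begin{equation}\label{Theta}
\Theta_\eps:=\{\delta\in\R_+^{\N}:\ \|(\delta_k/c_k)_k\|_q\le\eps\}.
\end{equation}
Given proper lower semicontinuous convex functions $f_t$ on $\R^d$, we ask for a
sequence $(t_k)$ in $T$, repetitions allowed, such that at every $x\in\dom f$
\begin{equation}\label{main}
\partial f(x)=\bigcap_{\eps>0}\cl\bigcup\Big\{\sum_{k}
\partial_{\delta_k}(\lambda_kf_{t_k})(x):\ \lambda\in\Delta(\N),\
\delta\in\Theta_\eps,\ \lambda_k\big(f(x)-f_{t_k}(x)\big)\le\delta_k\Big\}.
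\end{equation}
Here $\Delta(\N)$ is the set of finitely supported probability vectors. For
$p=\infty$ and $c\equiv1$ only the total error is bounded, as in
\cite{HS17,PA19}. For $p=1$ the tolerances are fully explicit: the $k$-th
function has tolerance $\eps c_k$ and multiplier at most
$\eps c_k/(f(x)-f_{t_k}(x))$.

\begin{defi}\label{adm}
Let $d\ge1$. The sequence $c$ is \emph{$(d,p)$-admissible} if $c\in\ell^p$ and
either
\[
p>\frac d2\ \text{ and }\ \sum_kc_k^{d/2}=+\infty,\qquad\text{or}\qquad
p=\frac d2\ \text{ and }\ \sum_kc_k^{p}\log\frac1{c_k}=+\infty .
\]
\end{defi}

Admissible sequences exist exactly when $p\ge d/2$. Examples are $c_k=k^{-2/d}$
for $p>d/2$ and $c_k=(k\log^2(k+1))^{-1/p}$ for $p=d/2$. We prove the following.

\begin{itemize}
\item Every family on $\R^d$ has a sequence $(t_k)$ satisfying \eqref{main} if
and only if $c$ is $(d,p)$-admissible. If $c\in\ell^p$ is not admissible and the
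data are affine, the formula fails at almost every point where $f$ has positive
curvature (Theorem \ref{thsub}).

\item The same test, with $d=n-1$, characterizes the weights that describe the
normal cones to the feasible sets of all convex systems in $n\ge2$ variables.
This gives Karush--Kuhn--Tucker (KKT) conditions without a constraint
qualification (Theorem \ref{thnormal} and Corollary \ref{kkt}).

\item The test also decides whether the numbers $\eps(c_k/|f_{t_k}(x)|)^p$ can
serve as exact multipliers along a central path, for every objective (Theorem
\ref{thbar}). For the logarithmic barrier, a summable $c$ works in two variables
if and only if $\sum\sqrt{c_k}=+\infty$, and in three variables if and only if
$\sum c_k\log(1/c_k)=+\infty$. In four or more variables no weighting works for
the Euclidean ball.

\item Every series $g=\sum_kg_k$ of nonnegative closed convex functions on
$\R^n$ has summable tolerances $\eta_k$ with
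$\partial g(x)=\bigcap_{\eps>0}\cl\sum_k\partial_{\eps\eta_k}g_k(x)$ at all
points if and only if $n\le3$ (Theorem \ref{thseries}).
\end{itemize}

Integral barriers for semi-infinite programs, with a given measure on the index
set, are studied in \cite{Todd94,Sch96}. The dual theory of Burg's entropy
\cite{LM82,BL93} shows that such a barrier can have a boundary minimizer,
depending on the dimension of the index set. Barriers whose order is adapted to
that dimension and to the regularity of the constraints are used in
\cite{Schiela09}. Our thresholds involve only the number of variables, and the
index set is arbitrary. For infinite sums and integrals, the formulas of
\cite{CHP19} use variable tolerances and normal sets to the domain, while those
of \cite{HKL24} use nearby points.

Three ideas in the proofs come from earlier work. We parametrize pairs of a
point and a normal by an outer parallel surface, as Dudley \cite{Du74} did for
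polyhedral approximation; this is the origin of the exponent $d/2$. Our discrete
potentials that are infinite everywhere are modelled on Evans' theorem
\cite{Ev36}. Finally, a Helly-type bound on the number of interacting functions
is used as in \cite[Lemma 5]{CH26}.

Section \ref{secpre} fixes the notation and proves two lemmas on series. Section
\ref{secnormal} treats normal cones, and Section \ref{secsub} the
subdifferential of the supremum. Optimality conditions and central paths are the
subject of Section \ref{secopt}. Section \ref{secseries} deals with series of
convex functions.

\section{Notation and preliminaries}\label{secpre}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms,
$\Ball$ for the closed Euclidean unit ball, $\Sph^d$ for the unit sphere of
$\R^{d+1}$, and $e_i$ for the coordinate vectors. We put $a^+:=\max\{a,0\}$,
$0/0:=0$, $a/(+\infty):=0$, and $a/0:=+\infty$ for $a>0$. Norms of sequences may
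be infinite. The set of finitely supported nonnegative sequences is
$\R_+^{(\N)}$. A sum involving $\lambda\in\R_+^{(\N)}$ runs over $\supp\lambda$,
and an empty sum of sets is $\{0\}$. Index sets are nonempty.

The class of proper lower semicontinuous (lsc) convex functions on $\R^n$ is
$\Gamma_0(\R^n)$. Each member is the supremum of its affine minorants. The
indicator and support functions of a set $A$ are $\mathrm I_A$ and $\sigma_A$.
For $g\in\Gamma_0(\R^n)$, $x\in\dom g$ and $\delta\ge0$,
\[
\partial_\delta g(x):=\{x^*:\ \ip{x^*}{y-x}\le g(y)-g(x)+\delta\ \text{ for all }y\},
\qquad \partial g(x):=\partial_0g(x).
\]
For $\delta>0$ this set is nonempty and, by \cite[Section 23]{Ro70},
\begin{equation}\label{supp}
\sigma_{\partial_\delta g(x)}(u)=\inf_{s>0}\frac{g(x+su)-g(x)+\delta}{s}.
\end{equation}
If $\ell\le g$ is affine with gradient $a$ and $\lambda>0$, the definition gives
\begin{equation}\label{cut}
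\lambda a\in\partial_\delta(\lambda g)(x)\qquad\text{whenever }
\delta\ge\lambda\,(g(x)-\ell(x)).
\end{equation}
For a closed convex set $C$ and $x\in C$ we let
$\Nc^\delta_C(x):=\partial_\delta\mathrm I_C(x)$, $\Nc_C(x):=\Nc^0_C(x)$ and
$\Tc_C(x):=\cl(\R_+(C-x))$. Thus $\sigma_{\Nc_C(x)}=\mathrm I_{\Tc_C(x)}$.

Throughout, $c$, $p$, $q$ and $\Theta_\eps$ are as in \eqref{Theta}. H\"older's
inequality and its converse give, for every $\gamma\in\R_+^\N$,
\begin{equation}\label{holder}
\sup_{\delta\in\Theta_\eps}\sum_k\delta_k\gamma_k
=\sup_{\delta\in\Theta_\eps\cap\R_+^{(\N)}}\sum_k\delta_k\gamma_k
=\eps\,\|(c_k\gamma_k)_k\|_p .
\end{equation}

Besides standard convex analysis \cite{Ro70}, we use four classical theorems.
\begin{itemize}
\item \emph{Helly.} If a family of compact convex subsets of $\R^n$ has empty
intersection, then so does some subfamily with at most $n+1$ members.
\item \emph{Rado} \cite{Ra46}. Every Borel probability measure on $\R^n$ has a
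centerpoint, that is, a point such that each closed half-space containing it has
measure at least $1/(n+1)$.
\item \emph{Fan} \cite{Fan53}. Let $Y$ be a compact convex subset of a Hausdorff
locally convex space and $Z$ a convex set. If $\Phi:Y\times Z\to\R$ is convex
and lsc on $Y$ and concave on $Z$, then $\min_Y\sup_Z\Phi=\sup_Z\min_Y\Phi$.
\item \emph{Dudley} \cite{Du74}, in the plane. For each $R>0$ there is $\kappa$
such that every nonempty compact convex $K\subset R\Ball\subset\R^2$ and every
$h\in(0,1]$ admit a convex polygon $P$ with at most $\kappa h^{-1/2}$ vertices
and $K\subset P\subset K+h\Ball$.
\end{itemize}

The next two lemmas explain Definition \ref{adm}. With admissible coefficients a
sum of inverse squares can be made large at every point of a cube, even if only
nearby poles are counted. With other coefficients it is finite almost
everywhere.

\begin{lem}\label{lemdiv}
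Let $b$ be a nonincreasing $(d,p)$-admissible sequence tending to $0$, and let
$Q:=[0,1]^d$. Given $j_0\in\N$, $M>0$ and $\zeta\in(0,1]$, there are a finite set
$J$ of integers larger than $j_0$, points $w_j\in Q$ and numbers $r_j>0$
$(j\in J)$ with the following property. For every $w\in Q$, the numbers
$\varrho_j:=|w-w_j|_\infty+r_j$ satisfy
\[
\big\|(b_j\varrho_j^{-2})_{j\in J,\ \varrho_j\le\zeta}\big\|_p\ge M .
\]
\end{lem}

\begin{proof}
Suppose first that $p>d/2$. Put $r_j:=(b_j/4M)^{1/2}$, so that
$\sum r_j^d=+\infty$, and increase $j_0$ until $2r_j\le\zeta$ for $j>j_0$. For
$j=j_0+1,j_0+2,\dots$ choose, as long as this is possible, a point $w_j\in Q$
with $|w_j-w_i|_\infty>r_i$ for all earlier $i$. Since $(r_j)$ is nonincreasing,
the cubes with center $w_j$ and side $r_j$ are disjoint. They lie in $[-1,2]^d$,
so the process stops. Then every $w\in Q$ satisfies $\varrho_j\le2r_j\le\zeta$
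for one of the chosen indices, and for that index $b_j\varrho_j^{-2}\ge M$.

Now let $p=d/2$ and $\alpha_j:=b_j^p$. The terms with $\alpha_j\le j^{-2}$
contribute a finite amount to the divergent series
$\sum\alpha_j\log(1/\alpha_j)$, and the others have
$\log(1/\alpha_j)\le2\log j$. Hence $\sum\alpha_j\log j=+\infty$. Put
$A_l:=2^{ld}\alpha_{2^{ld+1}}$. By monotonicity, the terms of the last series
with $2^{ld+1}<j\le2^{(l+1)d+1}$ add up to at most $2^{d+1}((l+1)d+1)A_l$.
Therefore
\begin{equation}\label{cond}
\sum_l l\,A_l=+\infty .
\end{equation}
For $l\ge1$, assign to the $2^{ld}$ indices of the block $2^{ld}<j\le2^{ld+1}$
the centers $w_j$ of the dyadic subcubes of $Q$ of side $2^{-l}$, and put
$r_j:=2^{-l}$. These blocks are disjoint.

Fix $w\in Q$ and a subcube of side $2^{-l}$ containing it. For each integer $i$
with $1\le i\le\zeta2^l/3$, at least $(i+1)^d-i^d\ge i^{d-1}$ centers lie at
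$|\cdot|_\infty$-distance exactly $i2^{-l}$ from the center of that subcube.
Indeed, along every axis there is room for $2^{l-1}$ steps in one direction. For
these centers $\varrho_j\le3i2^{-l}\le\zeta$. Since $2p=d$, the block contributes
to $\sum_{\varrho_j\le\zeta}(b_j\varrho_j^{-2})^p$ at least
\[
\alpha_{2^{ld+1}}\sum_{1\le i\le\zeta2^l/3}i^{d-1}(3i2^{-l})^{-d}
\ \ge\ 3^{-d}A_l\log(\zeta2^l/3).
\]
This bound does not depend on $w$. By \eqref{cond}, finitely many blocks beyond
$j_0$ give a total of at least $M^p$.
\end{proof}

\begin{lem}\label{lemconv}
Let $\pi$ be a finite Borel measure on a Euclidean space such that
$\pi(z+r\Ball)\le\kappa r^d$ for some $\kappa$ and all $z$ and $r>0$. If
$c\in\ell^p$ is not $(d,p)$-admissible, then for every sequence of points $(z_k)$
\[
\big\|(c_k|z-z_k|^{-2})_k\big\|_p<+\infty\qquad\text{for $\pi$-almost every }z.
\]
\end{lem}

\begin{proof}
The points $z_k$ form a null set. If $p=\infty$, then $\sum c_k^{d/2}<+\infty$
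and $\pi\{z:c_k|z-z_k|^{-2}\ge1\}\le\kappa c_k^{d/2}$, so the Borel--Cantelli
lemma applies.

Let $p<\infty$. We may assume that $\kappa$ exceeds the mass of $\pi$ and,
discarding finitely many terms, that $c_k\le1/2$. Integrating the distribution
function gives
\[
\int\min\{1,c_k^p|z-z_k|^{-2p}\}\,d\pi(z)\le
\kappa\Big(c_k^p+c_k^{d/2}\int_{c_k^p}^1s^{-d/(2p)}\,ds\Big).
\]
The right-hand side is $O(c_k^{d/2})$ if $p>d/2$, $O(c_k^p\log(1/c_k))$ if
$p=d/2$, and $O(c_k^p)$ if $p<d/2$. In each case it is summable. Thus
$\sum_k\min\{1,c_k^p|z-z_k|^{-2p}\}$ is finite almost everywhere. At such a point
only finitely many terms are truncated, and the assertion follows.
\end{proof}

\section{Characterization of the normal cone to the feasible set}
\label{secnormal}

In this section the space is $\R^{d+1}$ with $d\ge1$. We first surround a convex
set by a sequence of test sets which every outgoing ray meets quickly and often.
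This step does not depend on how the set is represented.

\begin{lem}\label{lemtest}
Let $C\subset\R^{d+1}$ be nonempty, closed and convex, and let $b$ be as in Lemma
\ref{lemdiv}. There are compact convex sets $H_j$ $(j\in\N)$, possibly empty and
all disjoint from $C$, such that for all $x\in C$ and $u\notin\Tc_C(x)$
\[
\|(b_j/\tau_j)_j\|_p=+\infty,\qquad\text{where }
\tau_j:=\inf\{\tau\ge0:\ x+\tau u\in H_j\}\in(0,+\infty].
\]
\end{lem}

\begin{proof}
We may assume $C\ne\R^{d+1}$. The set $\Sigma$ of points at distance $1$ from $C$
is the boundary of the convex set $C+\Ball$, which has interior points. It is
therefore locally the graph of a Lipschitz function of $d$ variables, and it is
covered by the images of countably many Lipschitz maps $Q\to\Sigma$. List these
maps as $\varphi_1,\varphi_2,\dots$ so that each occurs infinitely often.

At stage $i$, apply Lemma \ref{lemdiv} with $M=i$, $\zeta=1/i$ and $j_0$ beyond
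all indices already used. This gives $J_i$ and $(w_j,r_j)_{j\in J_i}$. For
$j\in J_i$ let $z_j:=\varphi_i(w_j)$, let $x_j$ be the projection of $z_j$ onto
$C$, and let $v_j:=z_j-x_j\in\Nc_C(x_j)$. The set
\[
H_j:=\{y:\ |y-x_j|\le1,\ \ip{v_j}{y-x_j}\ge r_j^2\}
\]
is disjoint from $C$. For unused indices put $H_j:=\emptyset$.

Let $x\in C$ and $u\notin\Tc_C(x)$. By homogeneity we may take $|u|=1$. Choose a
unit vector $v\in\Nc_C(x)$ with $\omega:=\ip vu\in(0,1]$. Then $z:=x+v$ lies in
$\Sigma$, so $z=\varphi(w)$ for one of our maps $\varphi$ and some $w\in Q$. Let
$L\ge1$ be a Lipschitz constant of $\varphi$ for $|\cdot|_\infty$. Consider a
stage $i\ge4L/\omega$ with $\varphi_i=\varphi$, and an index $j\in J_i$ with
$\varrho_j\le1/i$. We have $z_j-z=(x_j-x)+(v_j-v)$ and
$\ip{x_j-x}{v_j-v}\ge0$. Hence
\[
\max\{|x_j-x|,|v_j-v|\}\le|z_j-z|\le L\varrho_j\le\omega/4 .
\]
It follows that $\ip{v_j}u\ge\omega/2$ and, since $\ip v{x_j-x}\le0$, that
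\[
\ip{v_j}{x_j-x}\le\ip{v_j-v}{x_j-x}\le L^2\varrho_j^2 .
\]
For $\tau:=4L^2\varrho_j^2/\omega\le\omega/4$ we obtain
\[
\ip{v_j}{x+\tau u-x_j}\ge L^2\varrho_j^2\ge r_j^2,\qquad
|x+\tau u-x_j|\le\omega/2\le1 .
\]
Thus $\tau_j\le4L^2\varrho_j^2/\omega$. Lemma \ref{lemdiv} now gives
$\|(b_j/\tau_j)\|_p\ge\omega i/(4L^2)$, and $i$ can be taken arbitrarily large.
\end{proof}

Helly's theorem transfers this property from the test sets to any linear system
defining $C$. No qualification condition is needed.

\begin{lem}\label{lemlin}
Let $c$ be $(d,p)$-admissible, and let $\mathcal L$ be a nonempty family of
affine functions on $\R^{d+1}$ with
$C:=\bigcap_{\ell\in\mathcal L}[\ell\le0]\ne\emptyset$. There is a sequence
$(\ell_k)$ in $\mathcal L$, with gradients $a_k$, such that for every $x\in C$
\begin{equation}\label{blow}
\Big\|\Big(c_k\frac{\ip{a_k}u^+}{|\ell_k(x)|}\Big)_k\Big\|_p=+\infty
\qquad\text{for all }u\notin\Tc_C(x).
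\end{equation}
Consequently, for every $x\in C$ and $\eps>0$,
\begin{equation}\label{lin}
\Nc_C(x)\subset\cl\Big\{\sum_k\lambda_ka_k:\ \lambda\in\R_+^{(\N)},\
(\lambda_k|\ell_k(x)|)_k\in\Theta_\eps\Big\}.
\end{equation}
\end{lem}

\begin{proof}
There are a sequence $b$ as in Lemma \ref{lemdiv} and disjoint sets
$G_j\subset\N$, each with $d+2$ elements, such that $c_k\ge b_j$ for $k\in G_j$.
Indeed, if $c_k\to0$, arrange $c$ in nonincreasing order, cut it into consecutive
groups of $d+2$ terms, and let $b_j$ be the last term of the $j$-th group. The
series in Definition \ref{adm} still diverges, because $s^{d/2}$ and
$s^p\log(1/s)$ increase near $0$. If $c_k\not\to0$, then $p=\infty$ and
infinitely many $c_k$ exceed some $\kappa>0$. We form the groups from these terms
and take $b_j:=\kappa j^{-2/d}$.

Let $(H_j)$ be given by Lemma \ref{lemtest}. For each $j$, the compact convex
sets $H_j\cap[\ell\le0]$, $\ell\in\mathcal L$, have empty intersection. By
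Helly's theorem we can choose $\ell_k\in\mathcal L$, $k\in G_j$, with
$\max_{k\in G_j}\ell_k>0$ on $H_j$. The remaining $\ell_k$ are arbitrary.

Let $x\in C$ and $u\notin\Tc_C(x)$. If $\tau_j<+\infty$, then
$x+\tau_ju\in H_j$. So some $k\in G_j$ satisfies $\ell_k(x+\tau_ju)>0$, that is,
$\tau_j\ip{a_k}u>|\ell_k(x)|$. The $k$-th entry in \eqref{blow} is then at least
$b_j/\tau_j$. As the groups are disjoint, \eqref{blow} follows.

Let $Z$ be the set in braces in \eqref{lin}. It is convex and contains $0$, so it
suffices to show that $\sigma_Z(u)=+\infty$ for $u\notin\Tc_C(x)$. This is clear
if $\ell_k(x)=0$ and $\ip{a_k}u>0$ for some $k$. Otherwise, given a finitely
supported $\delta\in\Theta_\eps$, take $\lambda_k:=\delta_k/|\ell_k(x)|$ when
$\ip{a_k}u>0$ and $\lambda_k:=0$ for the other $k$. The claim follows from
\eqref{holder} and \eqref{blow}.
\end{proof}

Now let $f_t\in\Gamma_0(\R^{d+1})$, $t\in T$, and
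$F:=\{x:f_t(x)\le0\text{ for all }t\in T\}$. For a sequence $(t_k)$ in $T$ and
$x\in F$, define
\begin{equation}\label{Keps}
K_\eps(x):=\bigcup\Big\{\sum_k\partial_{\delta_k}(\lambda_kf_{t_k})(x):\
\lambda\in\R_+^{(\N)},\ \delta\in\Theta_\eps,\
\lambda_k|f_{t_k}(x)|\le\delta_k\Big\}.
\end{equation}

\begin{theo}\label{thnormal}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The sequence $c$ is $(d,p)$-admissible.
\item[(ii)] For every family $(f_t)_{t\in T}$ in $\Gamma_0(\R^{d+1})$ there is a
sequence $(t_k)$ in $T$ such that
\begin{equation}\label{normal}
\Nc_F(x)=\bigcap_{\eps>0}\cl K_\eps(x)\qquad\text{for all }x\in F.
\end{equation}
\item[(iii)] Such a sequence exists for the family $f_t:=\ip t\cdot-1$,
$t\in\Sph^d$, for which $F=\Ball$.
\end{itemize}
\end{theo}

\begin{proof}
Assume (i) and $F\neq\emptyset$. Apply Lemma \ref{lemlin} to the family of all
affine minorants of the $f_t$, which defines $F$, and choose $t_k$ with
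$\ell_k\le f_{t_k}$. Let $x\in F$, let $\lambda$ be as in \eqref{lin}, and put
\[
\delta_k:=\lambda_k|\ell_k(x)|
=\lambda_k|f_{t_k}(x)|+\lambda_k\big(f_{t_k}(x)-\ell_k(x)\big).
\]
By \eqref{cut}, $\sum\lambda_ka_k\in K_\eps(x)$. This proves ``$\subset$'' in
\eqref{normal}. Conversely, for $x^*\in K_\eps(x)$ and $y\in F$, \eqref{holder}
gives
\[
\ip{x^*}{y-x}\le\sum_k\big(\lambda_kf_{t_k}(y)-\lambda_kf_{t_k}(x)+\delta_k\big)
\le2\eps\|c\|_p .
\]
Letting $\eps\downarrow0$ proves ``$\supset$''. Thus (ii) holds, and (ii) implies
(iii).

Assume (iii). For this family $K_\eps(x)=\eps K_1(x)$, where
\[
K_1(x)=\Big\{\sum_k\lambda_kt_k:\ \lambda\in\R_+^{(\N)},\
\big(\lambda_k(1-\ip{t_k}x)\big)_k\in\Theta_1\Big\}
\]
is convex and contains $0$. The right-hand side of \eqref{normal} is the
recession cone of $\cl K_1(x)$, and it equals $\{0\}$ exactly when $K_1(x)$ is
bounded. Hence $K_1(0)$ is bounded, while $K_1(x)$ is unbounded for every
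$x\in\Sph^d$.

By \eqref{holder}, the first fact gives $(c_k\ip{t_k}{\pm e_i}^+)_k\in\ell^p$ for
all $i$ and both signs. Since $\sum_i|\ip{t_k}{e_i}|\ge1$, we get $c\in\ell^p$.
For $x\in\Sph^d$ we have $1-\ip{t_k}x=|x-t_k|^2/2$, so the second fact and
\eqref{holder} give $\|(c_k|x-t_k|^{-2})\|_p=+\infty$ on the whole sphere. Lemma
\ref{lemconv}, applied to the surface measure, shows that $c$ is admissible.
\end{proof}

For intersections of sets, the extreme cases $p=1$ and $p=\infty$ read as
follows. The second determines, in finite dimensions, how far the constant
tolerances of \cite[Corollary 7]{CH26} can be reduced.

\begin{cor}\label{corsets}
Let $n\ge2$. Say that a formula is \emph{attainable} in $\R^n$ if every family of
closed convex sets $C_t\subset\R^n$ has a sequence $(t_k)$ for which it holds at
all $x\in C:=\bigcap_tC_t$.
\begin{itemize}
\item[(a)] The formula
\[
\Nc_C(x)=\bigcap_{\eps>0}\cl\bigcup_{m\in\N}\ \sum_{k\le m}\Nc^{\eps c_k}_{C_{t_k}}(x)
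\]
is attainable if and only if $\sum c_k<+\infty$ and either $n=2$ and
$\sum\sqrt{c_k}=+\infty$, or $n=3$ and $\sum c_k\log(1/c_k)=+\infty$.
\item[(b)] The formula
$\Nc_C(x)=\bigcap_{\eps>0}\overline{\co}\,\bigcup_k\Nc^{\eps c_k}_{C_{t_k}}(x)$
is attainable if and only if $c$ is bounded and $\sum c_k^{(n-1)/2}=+\infty$.
\end{itemize}
\end{cor}

\begin{proof}
Take $f_t:=\mathrm I_{C_t}$. We have $\Nc^\delta_{C_t}(x)=\delta\Nc^1_{C_t}(x)$
for $\delta>0$, and $\Nc_{C_t}(x)$ is the recession cone of $\Nc^1_{C_t}(x)$.
Hence $\cl K_\eps(x)$ is the closed set in (a) when $p=1$ and the one in (b) when
$p=\infty$. The indicators of the half-spaces $[\ip t\cdot\le1]$, $t\in\Sph^d$,
give the same sets $K_\eps(x)$ as the family in Theorem \ref{thnormal}(iii).
\end{proof}

\section{Subdifferential of the supremum}\label{secsub}

Let $f_t\in\Gamma_0(\R^d)$, $t\in T$, and $f:=\sup_{t\in T}f_t$. Given $(t_k)$,
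denote by $S_\eps(x)$ the union in \eqref{main}, so that this formula reads
$\partial f(x)=\bigcap_{\eps>0}\cl S_\eps(x)$. Active and non-active functions
enter $S_\eps(x)$ by the same rule.

We call $x$ a \emph{curvature point} of $f$ if $f$ is differentiable at $x$ and,
for some $m\in\N$,
\begin{equation}\label{curv}
m^{-1}|h|^2\le f(x+h)-f(x)-\ip{\nabla f(x)}h\le m|h|^2
\qquad\text{whenever }|h|\le1/m .
\end{equation}
This includes every point at which $f$ has a second-order expansion with positive
definite Hessian.

\begin{theo}\label{thsub}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The sequence $c$ is $(d,p)$-admissible.
\item[(ii)] For every family $(f_t)_{t\in T}$ in $\Gamma_0(\R^d)$ there is a
sequence $(t_k)$ in $T$ such that \eqref{main} holds at all $x\in\dom f$.
\end{itemize}
Moreover, suppose that $c\in\ell^p$ is not admissible and that the $f_t$ are
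affine. Then, for any choice of $(t_k)$, the right-hand side of \eqref{main} is
empty at Lebesgue-almost every curvature point of $f$.
\end{theo}

\begin{rem}[before the proof]
In \eqref{main} the weights are upper bounds on the multipliers. In
\cite[Theorem 12]{CH26} they are the multipliers themselves, and that statement,
in its February 2026 version, needs an additional hypothesis. Indeed, the
functions $f_k(s):=|k^2s-k|-k$ on $\R$ all vanish at $0$, and their supremum is
$\mathrm I_{\{0\}}$, so $\partial f(0)=\R$. However,
$\partial_\eps f_k(0)=[-k^2,-k^2+k\eps]\subset(-\infty,0]$ for all $k\in\N$ and
$\eps\le1$. No result of \cite{CH26} is used in our proofs.
\end{rem}

\begin{proof}
\textbf{Step 1.} Assume (i) and $\dom f\ne\emptyset$. The functions
$(y,r)\mapsto\ell(y)-r$, where $\ell$ runs over the affine minorants of the
$f_t$, define $\epi f\subset\R^{d+1}$. Lemma \ref{lemlin} provides minorants
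$\ell_k\le f_{t_k}$, with gradients $a_k$.

Let $x^*\in\partial f(x)$ and $\eps>0$. Since
$(x^*,-1)\in\Nc_{\epi f}(x,f(x))$, this vector is, by \eqref{lin}, a limit of
vectors $\sum\lambda_k(a_k,-1)$ with
$(\lambda_k(f(x)-\ell_k(x)))_k\in\Theta_{\eps/2}$. The masses $\sum\lambda_k$
tend to $1$. Dividing by them, we see that $x^*$ is a limit of vectors
$\sum\lambda_ka_k$ with $\lambda\in\Delta(\N)$ and $\delta\in\Theta_\eps$, where
\[
\delta_k:=\lambda_k\big(f(x)-f_{t_k}(x)\big)+\lambda_k\big(f_{t_k}(x)-\ell_k(x)\big).
\]
By \eqref{cut} these vectors belong to $S_\eps(x)$. Conversely, each
$x^*\in S_\eps(x)$ satisfies, for all $y$,
\[
\ip{x^*}{y-x}\le\sum_k\big(\lambda_kf_{t_k}(y)-\lambda_kf_{t_k}(x)+\delta_k\big)
\le f(y)-f(x)+2\eps\|c\|_p .
\]
This proves (ii).

\textbf{Step 2.} We prove the last assertion. Let $a_k$ be the gradient of the
affine function $f_{t_k}$. By Lemma \ref{lemconv}, applied to Lebesgue measure on
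balls, there is a null set $Z\subset\R^d$ such that
$\|(c_k|v-a_k|^{-2})\|_p<+\infty$ for $v\notin Z$.

Let $x$ satisfy \eqref{curv} and $\nabla f(x)\notin Z$. Put
$s_k:=f(x)-f_{t_k}(x)$ and $\xi_k:=a_k-\nabla f(x)\ne0$. From $f_{t_k}\le f$ we
get $s_k\ge\ip{\xi_k}h-m|h|^2$ for $|h|\le1/m$. Taking $h$ in the direction of
$\xi_k$, with length $\min\{1,|\xi_k|\}/(2m)$, gives
\[
s_k\ge\frac{\min\{1,|\xi_k|^2\}}{4m}.
\]
Hence $R:=\|(c_k/s_k)\|_p<+\infty$. Any pair $(\lambda,\delta)$ allowed in
$S_\eps(x)$ satisfies $1=\sum\lambda_k\le\sum\delta_k/s_k\le\eps R$. So
$S_\eps(x)=\emptyset$ for $\eps<1/R$.

It remains to check that the curvature points with gradient in $Z$ form a null
set. Let $x,x'$ satisfy \eqref{curv} with the same $m$, and let
$|x-x'|\le1/m$. Adding the two lower bounds gives
$|\nabla f(x)-\nabla f(x')|\ge(2/m)|x-x'|$. The curvature points therefore split
into countably many sets on which $\nabla f$ has a Lipschitz inverse, and
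Lipschitz maps preserve null sets.

\textbf{Step 3.} Assume (ii), and suppose that $c\notin\ell^p$. Apply (ii) to the
two functions $f_\pm:=\pm\ip{e_1}\cdot$. By symmetry we may assume that the
restriction of $c$ to $\{k:t_k=+\}$ is not in $\ell^p$. By \eqref{holder}, for
each $\eps>0$ there is $\lambda\in\Delta(\N)$ supported on this set with
$2\lambda\in\Theta_\eps$. At $x=-e_1$ we have $f(x)-f_+(x)=2$, so
$e_1\in S_\eps(x)$ for all $\eps$. This contradicts $\partial f(x)=\{-e_1\}$.

Thus $c\in\ell^p$. Step 2, applied to the tangent affine functions of
$|\cdot|^2/2$, now shows that $c$ is admissible.
\end{proof}

\begin{exam}
Every family in $\Gamma_0(\R^2)$ has a sequence $(t_k)$ such that, with
$c_k:=1/(k\log^2(k+1))$ and for all $x\in\dom f$,
\[
\partial f(x)=\bigcap_{\eps>0}\cl\bigcup\Big\{\sum_k
\partial_{\eps c_k}(\lambda_kf_{t_k})(x):\ \lambda\in\Delta(\N),\
\lambda_k\big(f(x)-f_{t_k}(x)\big)\le\eps c_k\Big\}.
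\]
The statement becomes false if $\log^2$ is replaced by $\log^3$. In $\R^3$ it is
false for every positive sequence $c$.
\end{exam}

\section{Optimality conditions and central paths}\label{secopt}

We consider the convex program in $n=d+1\ge2$ variables
\[
(\mathtt P)\qquad\inf f_0(x)\quad\text{subject to}\quad f_t(x)\le0,\ t\in T,
\]
where $0\notin T$ and all functions belong to $\Gamma_0(\R^n)$. We denote by $F$
its feasible set and by $v(\mathtt P)$ its value, and we put
$f:=\sup_{t\in T}f_t$. The first result refines, in finite dimensions, the
conditions of \cite[Theorem 7]{CCH26}. The complementarity residuals now obey
bounds that are fixed before the objective is known.

\begin{cor}\label{kkt}
Let $c$ be $(n-1,p)$-admissible. There is a sequence $(t_k)$ in $T$, independent
of $f_0$, with the following property. If $\inte(\dom f_0)$ meets $F$, or
$\dom f_0$ meets $\inte F$, then $x\in F$ is optimal for $(\mathtt P)$ if and
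only if
\[
0\in\partial f_0(x)+\bigcap_{\eps>0}\cl K_\eps(x).
\]
For non-admissible $c$ this fails already for linear constraints and linear
objectives.
\end{cor}

\begin{proof}
By the Moreau--Rockafellar sum rule, optimality is equivalent to
$0\in\partial f_0(x)+\Nc_F(x)$, so the first assertion follows from Theorem
\ref{thnormal}. Validity of the condition for all linear objectives is exactly
\eqref{normal}, which gives the second.
\end{proof}

We now remove the closure and the approximate subdifferentials, and turn the
weights into actual multipliers. Call the constraint system \emph{normalized} if
$f$ is finite on $\R^n$, $F$ is bounded, and there is $x_0$ with $f_t(x_0)=-1$
for all $t\in T$. Any system with finite $f$, bounded $F$ and a Slater point
$x_0$, that is, $f(x_0)<0$, becomes normalized when $f_t$ is divided by
$|f_t(x_0)|$. So does any system of nonconstant affine functions for which $F$ is
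bounded and has an interior point $x_0$.

Let $p<\infty$ and $c\in\ell^p$. A \emph{central point} with parameter $\eps>0$
is a solution of
\begin{equation}\label{central}
f(x)<0,\qquad
0\in\partial f_0(x)+\eps\sum_{k=1}^\infty
\Big(\frac{c_k}{|f_{t_k}(x)|}\Big)^{p}\,\partial f_{t_k}(x).
\end{equation}
The series of sets consists of the sums of all selections. They converge
absolutely for a normalized system, as the proof below shows. The case $p=1$
corresponds to the logarithmic barrier, and $p=2$ to the inverse barrier.

\begin{theo}\label{thbar}
Let $1\le p<\infty$ and $c\in\ell^p$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The sequence $c$ is $(n-1,p)$-admissible.
\item[(ii)] Every normalized system in $\R^n$ has a sequence $(t_k)$ such that
\eqref{central} is solvable for every convex $f_0:\R^n\to\R$ and every $\eps>0$.
\end{itemize}
In particular, weights satisfying (ii) exist if and only if $n\le2p+1$. Every
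solution $x$ of \eqref{central} satisfies
\begin{equation}\label{gap}
f_0(x)-v(\mathtt P)\le\eps^{1/p}\|c\|_p
\Big(p\,\big(f_0(x_0)-v(\mathtt P)\big)+\eps\|c\|_p^p\Big)^{1-1/p}.
\end{equation}
\end{theo}

\begin{proof}
\textbf{Step 1.} Fix a normalized system and any sequence $(t_k)$. By convexity,
$-2-f(2x_0-y)\le f_t(y)\le f(y)$. Hence the $f_t$ are uniformly bounded, and so
equi-Lipschitz, on bounded sets. Also $\inte F=[f<0]$. For $y\in F$ put
$s_k(y):=-f_{t_k}(y)\ge0$ and
\[
B(y):=\sum_kc_k^p\,\psi(s_k(y)),\qquad\text{where }
\psi(s):=\int_s^1r^{-p}\,dr\ \text{ and }\ \psi(0)=+\infty .
\]
The function $\psi$ is convex and decreasing, and the $s_k$ are concave and
uniformly bounded on $F$. Thus $B$ is convex and lsc on $F$, and $B(x_0)=0$.

Near a point $x\in\inte F$ the $s_k$ are uniformly bounded away from $0$.
Dominated convergence then gives
\[
B'(x;u)=\sum_k(c_k/s_k(x))^pf_{t_k}'(x;u).
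\]
This is the support function of the compact convex set
$\sum_k(c_k/s_k(x))^p\partial f_{t_k}(x)$, which is therefore $\partial B(x)$.
Consequently, the solutions of \eqref{central} are exactly the minimizers of
$f_0+\eps B$ over $F$ that lie in $\inte F$.

\textbf{Step 2.} Assume (i), and choose $\ell_k\le f_{t_k}$ as in the proof of
Theorem \ref{thnormal}. We claim that every boundary point $x$ of $F$ satisfies
\begin{equation}\label{steep}
\sum_k(c_k/s_k(x))^p=+\infty .
\end{equation}
Since $x_0\in\inte F$, the direction $u:=x-x_0$ is not in $\Tc_F(x)$. Put
$\gamma_k:=\ip{a_k}u^+/|\ell_k(x)|$, and let $L$ be a common Lipschitz constant
of the $f_t$ on the segment $[x,x+u]$. If $1\le\gamma_k\le+\infty$, then
$f_{t_k}(x+u/\gamma_k)\ge\ell_k(x+u/\gamma_k)=0$, so $s_k(x)\le L|u|/\gamma_k$.
Thus $\gamma_k\le\max\{1,L|u|/s_k(x)\}$ for all $k$. As $c\in\ell^p$, the claim
follows from \eqref{blow}.

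Let $x$ minimize $f_0+\eps B$ over the compact set $F$. Then $B(x)<+\infty$, so
$s_k:=s_k(x)>0$ for all $k$. For $\theta\in(0,1]$, concavity gives
$s_k(x+\theta(x_0-x))\ge s_k+\theta(1-s_k)$, whence
\[
\frac{B(x+\theta(x_0-x))-B(x)}\theta\le
\sum_kc_k^p\,\frac{\psi(s_k+\theta(1-s_k))-\psi(s_k)}\theta .
\]
The last series converges absolutely for $\theta=1$, and its terms decrease as
$\theta\downarrow0$. Its limit is therefore $-\sum_k(c_k/s_k)^p(1-s_k)$. The
terms with $s_k>1/2$ are absolutely summable. If $x$ were a boundary point, the
limit would be $-\infty$ by \eqref{steep}. This contradicts minimality, because
$f_0$ is Lipschitz on $F$. Hence $x\in\inte F$, and (ii) holds.

\textbf{Step 3.} Suppose that (i) fails. Consider the normalized system
$f_t=\ip t\cdot-1$, $t\in\Sph^{n-1}$, and any $(t_k)$. On the sphere
$s_k(x)=|x-t_k|^2/2$, so Lemma \ref{lemconv} gives $x\in\Sph^{n-1}$ with
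$\sum(c_k/s_k(x))^p<+\infty$. Put $a:=\sum(c_k/s_k(x))^pt_k$. Summing the
gradient inequalities of the terms of $B$ yields
\[
B(y)\ge B(x)+\ip a{y-x}\qquad\text{for all }y\in\Ball .
\]
In particular $B(x)$ is finite. For $f_0:=-\ip{a+x}\cdot$, the boundary point $x$
is then the only minimizer of $f_0+B$ over $\Ball$. By Step 1, \eqref{central}
has no solution for $\eps=1$.

\textbf{Step 4.} Let $x$ solve \eqref{central}. Put
$\lambda_k:=\eps(c_k/s_k(x))^p$, $\Lambda:=\sum\lambda_k<+\infty$ and
$G:=\sum\lambda_ks_k(x)$. The point $x$ minimizes $f_0+\sum\lambda_kf_{t_k}$.
Comparing it with an optimal solution and with $x_0$ gives
\[
f_0(x)-v(\mathtt P)\le G,\qquad \Lambda\le f_0(x_0)-v(\mathtt P)+G .
\]
Since $\sum\lambda_ks_k(x)^p=\eps\|c\|_p^p$, the inequalities of H\"older and
Young give
\[
G\le\Lambda^{1-1/p}\big(\eps\|c\|_p^p\big)^{1/p}
\le(1-1/p)\Lambda+\eps\|c\|_p^p/p .
\]
Hence $\Lambda\le p(f_0(x_0)-v(\mathtt P))+\eps\|c\|_p^p$, and \eqref{gap}
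follows.
\end{proof}

\begin{rem}
For $n>2p+1$ the failure is not caused by the use of a discrete measure. Let
$\mu$ be any finite Borel measure on $\Sph^{n-1}$. By Fubini's theorem,
$\int|x-t|^{-2p}d\mu(t)<+\infty$ for almost every $x\in\Sph^{n-1}$, and Step 3
applies to the barrier $\int\psi(1-\ip ty)\,d\mu(t)$. Thus the logarithmic
barrier can be made to work for all normalized systems exactly up to three
variables, and the inverse barrier exactly up to five.
\end{rem}

\section{Series of convex functions}\label{secseries}

The Hiriart-Urruty--Phelps formula \cite{HP93} states that
$\partial(g_1+g_2)(x)=\bigcap_{\eps>0}\cl(\partial_\eps g_1(x)+\partial_\eps g_2(x))$
for proper lsc convex functions, with no qualification condition. We now consider
\[
g:=\sum_{k=1}^\infty g_k,\qquad g_k\in\Gamma_0(\R^n),\quad g_k\ge0,\quad
\dom g\ne\emptyset .
\]
For sets $A_k\subset\R^n$, we denote by $\sum_kA_k$ the set of sums of absolutely
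convergent series $\sum z_k$ with $z_k\in A_k$. If this set is nonempty, changing
finitely many terms shows that its support function is $\sum_k\sigma_{A_k}$.

Two new difficulties arise. A point can lie outside $\dom g$ through the joint
effect of infinitely many summands, so Helly's theorem does not apply. In
addition, the sum of the approximate subdifferentials may be empty. The next
lemma deals with the first difficulty by means of centerpoints.

\begin{lem}\label{lemcenter}
Let $H$ be a nonempty compact convex set disjoint from $\dom g$, and let $M>0$.
There is $\beta\in\Delta(\N)$ such that
\[
\sum_k\min\{\beta_k,g_k(y)/M\}\ge\frac1{n+2}\qquad\text{for all }y\in H .
\]
\end{lem}

\begin{proof}
Let $Y$ be the weak$^*$ compact convex set of Borel probability measures on $H$.
For $\pi\in Y$ and $\beta\in\Delta(\N)$ put
\[
\Phi(\pi,\beta):=\int\sum_k\min\{\beta_k,g_k(y)/M\}\,d\pi(y).
\]
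The integrand is bounded and lsc. So $\Phi$ is affine and lsc in $\pi$, and it is
concave in $\beta$.

Fix $\pi\in Y$ and a centerpoint $y_0$ of $\pi$. By separation $y_0\in H$, so
$g(y_0)=+\infty$. Hence there is $\beta\in\Delta(\N)$ with $M\beta_k<g_k(y_0)$
for $k\in\supp\beta$. For such $k$, the closed convex set $[g_k\le M\beta_k]$ is
disjoint from some closed half-space containing $y_0$. Its complement therefore
has measure at least $1/(n+1)$, and $\Phi(\pi,\beta)\ge1/(n+1)$.

By Fan's theorem, some $\beta$ satisfies $\Phi(\pi,\beta)\ge1/(n+2)$ for all
$\pi\in Y$, in particular for the Dirac measures.
\end{proof}

The second difficulty is resolved by the following selection lemma.

\begin{lem}\label{lemsel}
Let $n=3$. There is a positive summable sequence $\nu$ such that
$\sum_k\partial_{\eps\nu_k}g_k(x)\ne\emptyset$ whenever $\eps>0$ and
$\partial g(x)\ne\emptyset$.
\end{lem}

\begin{proof}
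By monotone convergence of difference quotients,
\begin{equation}\label{dirder}
g'(x;u)=\sum_kg_k'(x;u)\qquad\text{for }x\in\dom g\text{ and }u\in\R_+(\dom g-x).
\end{equation}

\textbf{Case 1:} $\dom g$ contains a ball $y_0+r\Ball$. We show that any $\nu$
works. Let $\partial g(x)\ne\emptyset$ and $u_0:=y_0-x$. For $u\in u_0+r\Ball$,
the series in \eqref{dirder} has a finite sum and its terms are at most
$g_k(x+u)$. It therefore converges absolutely. In particular, the convex function
$g_k'(x;\cdot)$ is finite near $u_0$ and has a subgradient $z_k$ there. Positive
homogeneity gives $\ip{z_k}\cdot\le g_k'(x;\cdot)$, so $z_k\in\partial g_k(x)$.
Finally,
\[
\pm r\ip{z_k}{e_i}\le g_k'(x;u_0\pm re_i)-g_k'(x;u_0),
\]
which shows that $\sum|z_k|<+\infty$.

\textbf{Case 2:} $\dom g$ has empty interior. After a translation,
$0\in\ri(\dom g)$, and $\dom g$ spans a subspace $X$ of dimension at most $2$.
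The increasing sets
\[
E_m:=\{x\in m\Ball:\ \partial g(x)\cap m\Ball\ne\emptyset\}
\]
cover all points of subdifferentiability. We claim that
\begin{equation}\label{normalconv}
\sum_k\sup_{E_m}g_k<+\infty\qquad\text{for all large }m .
\end{equation}
Choose $r\in(0,1]$ with $U:=r\Ball\cap X\subset\ri(\dom g)$. For large $m$ we
have $U\subset E_m$. Fix such an $m$, and put $K:=\co E_m$ and
$A_k(h):=\sup_{(1-h)K}g_k$ for $h\in(0,1]$.

For $v\in E_m$ let $D_k(v,h):=g_k(v)-g_k((1-h)v)$. Convexity and $g_k\ge0$ give
$D_k(v,h)\ge-hg_k(0)$. The subgradient inequality at $v$ gives
$\sum_kD_k(v,h)\le m^2h$. Hence
\begin{equation}\label{incr}
\sum_kD_k(v,h)^+\le(m^2+g(0))\,h .
\end{equation}
By Dudley's theorem, or trivially if $\dim X\le1$, there is a polytope $P$ with
$O(h^{-1/2})$ vertices such that
\[
(1-h/2)\cl K\subset P\subset(1-h/2)\cl K+(h/4)U\subset(1-h/4)\cl K\subset K .
\]
Each vertex of $P$ is a convex combination of three points of $E_m$. So there is
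$V_h\subset E_m$ with at most $\kappa h^{-1/2}$ elements, $\kappa$ independent of
$h$, such that $(1-h/2)K\subset\co V_h$. Therefore
\[
A_k(h/2)\le\max_{v\in V_h}g_k(v)\le A_k(h)+\sum_{v\in V_h}D_k(v,h)^+ .
\]
We have $A_k(1)=g_k(0)$, and lower semicontinuity gives
$\sup_{E_m}g_k\le\sup_lA_k(2^{-l})$. Summing over $h=2^{-l}$ and over $k$, and
using \eqref{incr}, we obtain
\[
\sum_k\sup_{E_m}g_k\le g(0)+\kappa\,(m^2+g(0))\sum_{l\ge0}2^{-l/2}<+\infty .
\]
This proves \eqref{normalconv}.

Form a summable positive combination of the countably many sequences
$(\sup_{E_m}g_k)_k$ and of $(2^{-k})_k$. Multiply it by a positive sequence that
tends to $+\infty$ slowly enough to preserve summability. The result is a
positive summable $\nu$ with $g_k(x)=o(\nu_k)$ whenever
$\partial g(x)\ne\emptyset$. As $g_k\ge0$, we then have
$0\in\partial_{\eps\nu_k}g_k(x)$ for all large $k$. The finitely many remaining
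sets are nonempty.
\end{proof}

\begin{theo}\label{thseries}
If $n\le3$, then for every series $g=\sum_kg_k$ as above there is a positive
summable sequence $\eta$ such that
\begin{equation}\label{HP}
\partial g(x)=\bigcap_{\eps>0}\cl\sum_{k=1}^\infty\partial_{\eps\eta_k}g_k(x)
\qquad\text{for all }x\in\dom g .
\end{equation}
If $n\ge4$, there is a series of nonnegative $1$-Lipschitz convex functions for
which no such sequence exists.
\end{theo}

\begin{proof}
\textbf{Step 1.} Let $n\le3$. Adding variables on which the $g_k$ do not depend,
we may assume $n=3$. Let $b_j$ be proportional to $1/(j\log^2(j+1))$, with
$\sum b_j=1$. This sequence is $(2,1)$-admissible. Let $(H_j)$ be given by Lemma
\ref{lemtest} for $C:=\cl(\dom g)$. Let $\beta^j\in\Delta(\N)$ be given by Lemma
\ref{lemcenter} for $H=H_j$ and $M=j$, and be arbitrary if $H_j=\emptyset$. With
$\nu$ from Lemma \ref{lemsel}, define
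\[
\eta_k:=\nu_k+\sum_jb_j\beta^j_k .
\]
This sequence is positive and summable. The convex set
$Z_\eps:=\sum_k\partial_{\eps\eta_k}g_k(x)$ is contained in
$\partial_{\eps\|\eta\|_1}g(x)$, which proves ``$\supset$'' in \eqref{HP}.

For the converse, fix $x^*\in\partial g(x)$ and $\eps\in(0,1]$. We must show that
$\sigma_{Z_\eps}(u)\ge\ip{x^*}u$ for every $u$. By Lemma \ref{lemsel} there are
$z_k\in\partial_{\eps\nu_k}g_k(x)$ with $\sum|z_k|<+\infty$. In particular
$Z_\eps\ne\emptyset$.

\textbf{Step 2.} We show that $\sigma_{Z_\eps}(u)=+\infty$ for
$u\notin\Tc_C(x)$. For $s,\delta\ge0$ put
\[
h_k(s):=g_k(x+su)-g_k(x)-s\ip{z_k}u,\qquad
\phi_k(\delta):=\inf_{s>0}\frac{h_k(s)+\eps\nu_k+\delta}s .
\]
The function $h_k$ is convex, $h_k(0)=0$, and $h_k+\eps\nu_k\ge0$. Thus
$\phi_k\ge0$. Since $\eps\sum b_j\le1$, we have
\[
h_k(s)+\eps\eta_k\ge\eps\sum_jb_j\big(h_k(s)+\eps\nu_k+\beta^j_k\big).
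\]
Together with \eqref{supp}, this gives
\begin{equation}\label{jensen}
\sigma_{Z_\eps}(u)\ge\sum_k\ip{z_k}u+\eps\sum_jb_j\sum_k\phi_k(\beta^j_k).
\end{equation}
Let $\tau>0$. The quotient defining $\phi_k(\delta)$ is at least $\delta/\tau$
for $s\le\tau$. By convexity it is at least $h_k(\tau)^+/\tau$ for $s>\tau$.
Hence
\[
\phi_k(\delta)\ge\min\{\delta,h_k(\tau)^+\}/\tau .
\]
Put $\omega_k:=g_k(x)+|\ip{z_k}u|$ and $W:=\sum\omega_k<+\infty$. Let $\tau_j$ be
as in Lemma \ref{lemtest}, and suppose that $\tau_j\le1$ and $j\ge10W$. Then
$y_j:=x+\tau_ju\in H_j$ and
$h_k(\tau_j)^+\ge h_k(\tau_j)^+/j\ge(g_k(y_j)-\omega_k)/j$. By the choice of
$\beta^j$,
\[
\tau_j\sum_k\phi_k(\beta^j_k)\ge\sum_k\min\{\beta^j_k,g_k(y_j)/j\}-\frac Wj
\ge\frac15-\frac1{10}=\frac1{10}.
\]
The series $\sum b_j/\tau_j$ diverges by Lemma \ref{lemtest}, and the indices
with $\tau_j>1$ or $j<10W$ contribute a finite amount to it. So the right-hand
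side of \eqref{jensen} is $+\infty$.

\textbf{Step 3.} Let $R:=\R_+(\dom g-x)$, so that $\Tc_C(x)=\cl R$. For $u\in R$,
the inclusion $Z_\eps\subset\partial_{\eps\|\eta\|_1}g(x)$, together with
\eqref{supp} and \eqref{dirder}, gives
\[
+\infty>\sigma_{Z_\eps}(u)\ge\sum_kg_k'(x;u)=g'(x;u)\ge\ip{x^*}u .
\]
If $u\in\cl R$, pick $u_0\in\ri R$. For $\theta>0$ we have $u+\theta u_0\in R$,
and sublinearity gives
\[
\sigma_{Z_\eps}(u)\ge\sigma_{Z_\eps}(u+\theta u_0)-\theta\sigma_{Z_\eps}(u_0)
\ge\ip{x^*}{u+\theta u_0}-\theta\sigma_{Z_\eps}(u_0).
\]
Letting $\theta\downarrow0$ completes the proof of \eqref{HP}.

\textbf{Step 4.} Let $n\ge4$, let $(t_k)$ be dense in $\Sph^{n-1}$, and put
$g_k:=(\ip{t_k}\cdot-1)^+$. Then $g=\mathrm I_\Ball$. For $x\in\Sph^{n-1}$,
\[
\partial_\delta g_k(x)=\{\lambda t_k:\ 0\le\lambda\le1,\ \lambda|x-t_k|^2\le2\delta\}.
\]
No sequence is $(n-1,1)$-admissible. Given any positive summable $\eta$, Lemma
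\ref{lemconv} therefore shows that $\sum_k\partial_{\eta_k}g_k(x)$ is bounded for
almost every $x\in\Sph^{n-1}$. Its closure cannot contain $\partial g(x)=\R_+x$.
\end{proof}

\section{Concluding remarks}

One series test decides which weights can be prescribed in advance in the
supremum rule, in the KKT conditions and along the central path. Non-active
functions, noncompact index sets and degenerate constraints create no further
obstruction, since the worst cases are the tangent planes of a paraboloid and of
a ball. The restriction to finite dimensions cannot be removed when $p<\infty$,
because the test requires $d\le2p$. The weights are explicit and independent of
the data. The order $(t_k)$ in which the functions receive them is obtained from
projections and Helly's theorem, and we make no claim about the cost of computing
it.

\end{document}
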